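# A Short Proof of Generalization for Batch-Aware Hierarchical Mixture-of-Experts Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-aware hierarchical routing (BAR) selects $k$ of $N$ experts for a whole batch and lets each selected expert choose its tokens. The main theorem about BAR states that stochastic gradient descent (SGD) reaches zero test error on data built from orthonormal patterns. Its proof follows both routers and all experts through three phases. We give a short, self-contained proof that uses two lemmas and one potential function.

The theorem needs a correction. As printed it is false: with $k$ important experts in each class, the error can remain at least $1/2$ forever. We prove it when each class has fewer than $k$ important experts, with the remaining hypotheses made explicit. For a fixed architecture we obtain the original conclusion, with learning rates and training time of the original orders. The minibatch size drops from $\widetilde O(d^2)$ to $\widetilde O(d)$, where $d$ is the token dimension.

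## 1 Introduction

A sparse Mixture-of-Experts (MoE) layer evaluates few experts per token (Shazeer et al., 2017; Zhou et al., 2022), but a batch of tokens can still touch nearly every expert. Anonymous (2026), cited below as [BAR], limits this memory traffic with a second router that admits only $k$ experts per batch. Theorem 1 of [BAR] asserts that the jointly trained model classifies every input correctly, while saving up to a factor $N/k$ in expert computation.

The original argument uses nine appendix lemmas. It estimates the minibatch gradients along each pattern and propagates these estimates through three successive phases. We instead compare the increments of different weights directly, so we never solve for their trajectories. Our contributions are as follows.

1. **A short proof.** After one Chernoff bound on events fixed before training, the argument is deterministic. It uses no lemma of [BAR] or of earlier MoE analyses. It also handles changes in the top-$k$ set and competition among important experts, which the original argument does not treat.

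2. **A necessary correction.** Proposition 1 satisfies the assumptions of [BAR] and violates its conclusion, so the printed statement cannot be proved. We limit the number of important experts, and the limit is exceeded by just one in the counterexample. Section 3.4 lists all differences between the two statements.

3. **Smaller minibatches.** We need event frequencies only up to a factor of two. Minibatches of size $\widetilde O(d)$ therefore replace the original $\widetilde O(v^2d^2)$, where $v$ is the number of tokens per expert.

### 1.1 Related Works

**Feature learning in MoE.** Chen et al. (2022) analyze sample-level routing, and Chowdhury et al. (2023) analyze patch-level routing. The closest predecessor of [BAR] is Chowdhury et al. (2024), which treats the same model without a batch-level router. From that work and [BAR] we take the pattern coordinates, the distinction between important and unimportant experts, and the use of a small router step size to preserve token rankings. We know of no argument for the hierarchical model other than that of [BAR].

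**Softmax dynamics.** Eliminating time between two layers is in the spirit of the balancedness identities of Du et al. (2018). Our count of unfavorable steps follows the perceptron argument (Novikoff, 1962). Our potential uses the symmetrization behind Chebyshev's association inequality. Related improvement arguments appear for softmax policy gradient (Mei et al., 2020; Liu et al., 2024). The counterexample combines two known facts: unselected experts receive no router gradient (see Yoon et al., 2026), and symmetry among experts can cancel the router gradient (Dhir et al., 2026).

## 2 The Hierarchical Routing Model

A batch is a list $x=(x^{(1)},\dots,x^{(n)})$ of tokens in $\mathbb R^d$. Let $2\le k\le N$ and $2\le v\le n$. Ties are broken by index.

**Batch-level routing.** Expert $s$ has score $g_s(x)=\sum_j\langle w_{\rm S}^{(s)},x^{(j)}\rangle$. The gates $G_s(x)$ are the softmax of the $k$ largest scores, and are zero for the other experts.

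**Expert-choice routing.** Expert $s$ gives token $j$ the score $\langle w_{\rm P}^{(s)},x^{(j)}\rangle$. The token gates $H_j^{(s)}(x)$ are the softmax of the $v$ largest scores, and are zero for the other tokens. They are defined even when $G_s(x)=0$.

With $m$ neurons per expert, fixed signs $a_s\in\{\pm1\}$ and $z_+=\max(z,0)$, the output is

$$f(x)=\sum_{s=1}^N a_sG_s(x)\sum_{j=1}^nH_j^{(s)}(x)\sum_{r=1}^m\langle w_r^{(s)},x^{(j)}\rangle_+ .$$

Let $S_1$ and $S_2$ be the sets of experts with $a_s=+1$ and $a_s=-1$. In [BAR] the signs are drawn uniformly at random. We condition on them.

## 3 Training Convergence and Generalization Guarantees

### 3.1 Key Ideas of the Proof

**(I1) A strong expert has a specialized token router.** An expert and its token router are updated with the same gates. The router's score for the class pattern therefore grows like the square of the expert's response, whatever the batch-level router does.

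**(I2) Some important expert usually has a large lead.** When none does, an expert that is not important for the class receives a substantial gate. The sum of the important experts' scores then rises, which can happen only a limited number of times.

**(I3) One expert is both strong and far ahead.** We sum, over experts, the product of excess strength and excess score. This potential ends positive, so one of its terms is positive. That expert determines the sign of the output on its whole class.

### 3.2 Problem Setup

**(a) Data.** The patterns $o_1$, $o_2$ and $q\in Q$ are orthonormal. A batch with label $y=+1$ contains $o_1$ once, and a batch with label $y=-1$ contains $o_2$ once. All its other tokens lie in $Q$. Examples $(x,y)$ follow a distribution $\mathcal D$.

**(b) Training.** We run Algorithm 1 of [BAR], which is SGD on the loss $1-yf(x)$ with $B$ independent examples per step. The step sizes for the neurons, token routers and batch-level router are $\eta_{\rm e},\eta_{\rm P},\eta_{\rm S}>0$. The batch-level router is frozen during a warm-up of $T_1$ steps. Gradients hold the selected sets fixed and take the ReLU derivative at zero to be one. Write

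$$\eta=\eta_{\rm e},\qquad \beta=m\eta_{\rm P},\qquad \alpha=m\eta_{\rm S}.$$

**(c) Assumptions.** Fix a constant $C_0\ge1$ and a size parameter $\Lambda\ge C_0Nn$. For $s\in S_c$, let $V_s$ be the event that $x$ contains $o_c$ and the initial token router of $s$ selects it. Call $s$ *important* if $\mathbb P(V_s)\ge1/C_0$, and let $I_c$ be the set of important experts in $S_c$. We assume the following at initialization, for $c=1,2$.

- **(A1) Rare irrelevant patterns.** Each $q\in Q$ occurs in $x$ with probability at most $\Lambda/d$.
- **(A2) Bounded, separated weights.** All of $n\|w_{\rm S}^{(s)}\|$, $\|w_{\rm P}^{(s)}\|$ and $\|w_r^{(s)}\|$ are at most $C_0$. For $s\in S_c$ and $q\in Q$, we have $|\langle w_{\rm P}^{(s)},o_c-q\rangle|\ge\gamma:=1/(C_0d)$.
- **(A3) Important and unimportant experts.** The set $I_c$ is nonempty, and each member has at least $m/C_0$ neurons with $\langle w_r^{(s)},o_c\rangle>0$. Each $s\in S_c\setminus I_c$ has $\mathbb P(V_s)\le\Lambda/d$.
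- **(A4) Initial access.** For $s\in I_c$, let $E_s$ be the event that $V_s$ holds and the batch-level router ranks at most $k-|I_c|$ experts outside $I_c$ above $s$. Then $\mathbb P(E_s)\ge1/\Lambda$.
- **(A5) A spare slot.** We have $|I_c|<k$ and $|I_c|\le C_0$.

### 3.3 Formal Results

Below, $A$ is a sufficiently large constant that depends only on $C_0$.

**Condition 1.** The dimension, the step sizes and the training time $T=T_1+T_2+T_3$ satisfy

$$d\ge\Lambda^A,\qquad \eta\le1,\qquad \beta\le\frac{\eta}{Ad},\qquad \alpha\le\frac{\eta}{\Lambda^A},$$

$$\frac{\Lambda^A}{\eta}\le T_1\le T_3,\qquad T_2\ge\frac{\Lambda^A}{\sqrt{\alpha\eta}},\qquad T_3\ge Av\sqrt{\frac{\log v}{\beta\eta}},\qquad T\le\frac{\Lambda\sqrt d}{\eta}.$$

We write $C$ for a positive constant depending only on $C_0$, and $K$ for a power $\Lambda^C$. Both may change between occurrences. Neither depends on $A$, which is chosen last. Put $M=C_0+1$ and $\rho=2\Lambda/d$.

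Call a run *regular* if every minibatch has two properties:

- Each event whose probability is bounded by $\Lambda/d$ in (A1) or (A3) has frequency at most $\rho$.
- For each important $s$, the frequencies of $V_s$ and $E_s$ are at least half their probabilities.

The lemmas assume (A1)–(A5), Condition 1 and a regular run. By symmetry we state them for the positive class. Write $o=o_1$ and $I=I_1$, and call every expert not in $I$ an *outsider*. Define

$$\theta_s=\frac1m\sum_r\langle w_r^{(s)},o\rangle_+,\qquad \delta_s=\langle w_{\rm S}^{(s)}-w_{\rm S}^{(s,0)},o\rangle ,$$

where $w_{\rm S}^{(s,0)}$ is the initial weight. The *leader* $\ell$ is a member of $I$ with the largest current $\delta_s$.

**Lemma 1 (Strong experts are specialized).** *There is a threshold $b=C\sqrt{\eta\log v/\beta}\ge\sqrt d$ such that the following hold up to time $T$.*

*(i) Each $s\in S_1\setminus I$ selects $o$ exactly on $V_s$, and has $\theta_s\le M$.*

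*(ii) Each $s\in I$ gives $o$ a token gate of at least $1/(Cv)$ on $V_s$.*

*(iii) If $s\in I$ and $\theta_s\ge b$, then $\langle w_{\rm P}^{(s)},o\rangle\ge\log v$, and $s$ gives $o$ a token gate of at least $1/2$ in every positive batch.*

Let $D=C_1+2\log\Lambda$, where the constant $C_1\ge1$ will be chosen in terms of $C_0$. A step after the warm-up is *low* if it starts with $\delta_\ell\le D$, and *high* otherwise.

**Lemma 2 (The leader is usually far ahead).**

*(i) Up to time $T$, we have $|g_s(x)-\delta_s|\le M$ for every expert $s$ and positive batch $x$. Also $\delta_\ell\ge0$, and $\delta_i\le1$ for every outsider $i$.*

*(ii) There are at most $K/\sqrt{\alpha\eta}$ low steps, where $K$ may depend on $C_1$.*

The leader may change during training. The potential in Appendix B.3 combines the two lemmas without identifying an eventual winner.

**Theorem 1 (Generalization with reduced training computation).** *Assume (A1)–(A5) and Condition 1, and let $B\ge d\log(2dT/\epsilon)$. With probability at least $1-\epsilon$ over the minibatches, every labeled batch of the form in Section 3.2(a) satisfies*

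$$y\,f^{(T)}(x)>0 .$$

*In particular, the test error is zero. Training uses a factor $N/k$ fewer expert evaluations than expert-choice routing with the same $B$ and $T$.*

The theorem applies to every $T$ allowed by Condition 1, so indexing the returned model by $T+1$, as [BAR] does, makes no difference.

### 3.4 Comparison with the Original Statement

**Proposition 1 (The spare slot cannot be dropped).** *For every $k\ge2$, $N=2k$, even $n$ and sufficiently large even $d$, there are a distribution, initial weights and signs that satisfy the assumptions of [BAR], but for which the test error is at least $1/2$ at every step. This holds for all step sizes and minibatch sizes. The signs have probability $2^{-N}$, independent of $d$. Among (A1)–(A5), only $|I_c|<k$ fails, and $|I_c|=k$.*

The gap in [BAR] lies in the proof of its Lemma 11. That proof compares an important expert with unimportant ones, but such experts need never be selected together.

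**Hypotheses.** Assumption (A5) is new. Its second inequality is automatic for bounded $k$.

Assumption (A4) is our precise form of the random initial selection invoked in the proof of Lemma 6 of [BAR]. It holds if the initial ranking is uniformly random given $V_s$. For $|I_c|=1$ it only asks that $s$ be selected on a non-negligible part of $V_s$. For larger $I_c$ it asks for more than that.

Assumptions (A1)–(A3) make explicit what the appendix of [BAR] states or uses. In particular, the proofs of its Lemmas 10 and 11 treat every expert that is not important as rarely selecting $o_c$, and they apply the separation bound to such experts too. The norm bound on $w_{\rm S}^{(s)}$ in (A2) follows from the original one when $k$ is bounded.

**Rates.** The original condition reads

$$\eta_{\rm P}=O\Big(\frac{\eta}{dk^2v^2}\Big),\quad \eta_{\rm S}=O(\eta),\quad T_1=\Omega\Big(\frac{Nv}{\eta}\Big),\quad T_2=\Omega\Big(v\sqrt{\frac{kN\log k}{\eta\,\eta_{\rm S}}}\Big),\quad T_3=\Omega\Big(\frac{v^2\sqrt{d\log v}}{\eta}\Big).$$

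For fixed $N,n,m$ and large $d$, quantities of exactly these orders satisfy Condition 1, with suitable constants. The original proof also needs bounded $N$ and $v$, since its Lemma 8 takes $\eta(T_1+T_2)=O(1)$. It likewise uses the displayed order of $T_3$ as an upper bound.

We allow $N$ and $n$ to grow as a small power of $d$. In that case our bounds on $T_1$, $T_2$ and $\eta_{\rm S}$ carry a polynomial in $\Lambda$ in place of the displayed factors. We claim nothing beyond time $\Lambda\sqrt d/\eta$.

The dominant term $T_3$ must depend on $\eta_{\rm P}$, as Appendix C shows. Our bound on it has no factor of $N$. For $\beta=\Theta(\eta/(dv^2))$ it is $\Theta(v^2\sqrt{d\log v}/\eta)$, which matches [BAR] and the expert-choice bound of Chowdhury et al. (2024, Lemma 4.1).

## 4 Conclusion

Generalization of batch-aware routing follows from a relation between each expert and its token router, a count of low steps, and one potential. The argument needs a slot that the important experts of a class cannot fill. Without it, the batch-level router may receive no gradient at all. We leave open whether a generic initialization can replace this assumption.

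## References

Anonymous. Batch-aware hierarchical routing for mixture-of-experts with reduced memory traffic and theoretical guarantees. Under review for ICLR 2027, 2026.

Z. Chen, Y. Deng, Y. Wu, Q. Gu, and Y. Li. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*, 2022.

M. N. R. Chowdhury, S. Zhang, M. Wang, S. Liu, and P.-Y. Chen. Patch-level routing in mixture-of-experts is provably sample-efficient for convolutional neural networks. *ICML*, 2023.

M. N. R. Chowdhury, M. Wang, K. El Maghraoui, N. Wang, P.-Y. Chen, and C. Carothers. A provably effective method for pruning experts in fine-tuned sparse mixture-of-experts. *ICML*, 2024.

A. Dhir, V. Cevher, and L. Chennuru Vankadara. Why routers freeze: Infinite width learning dynamics for mixture of experts. 2026. icml.cc/virtual/2026/72424.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

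J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

Y. Yoon, S. Wang, W. Chen, and J. Ok. When are experts misrouted? Counterfactual routing analysis in mixture-of-experts language models. arXiv:2605.07260, 2026.

Y. Zhou et al. Mixture-of-experts with expert choice routing. *NeurIPS*, 2022.

## A Preliminaries

**Regular runs.** We use the Chernoff bounds for a binomial variable $X$:

$$\mathbb P(X\ge2\mu)\le e^{-\mu/3}\ \text{ for }\mu\ge\mathbb EX,\qquad \mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.$$

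Since $\Lambda\ge3$ and $d\ge8\Lambda$, each requirement of regularity fails with probability at most $e^{-B/d}$. There are at most $d+2N\le2d$ requirements per step. The run is therefore regular with probability at least $1-\epsilon$. Fix such a run.

**Updates.** For a pattern $p$, put

$$h_s(p)=\langle w_{\rm P}^{(s)},p\rangle,\qquad \sigma_s(p)=\frac1m\sum_r\langle w_r^{(s)},p\rangle_+ ,$$

so that $\theta_s=\sigma_s(o)$. In an example $(x,y)$, let $n_p$ be the number of copies of $p$, and let $H_s(p)$ be their total token gate at expert $s$. Set

$$F_s=ya_s\sum_pH_s(p)\sigma_s(p),\qquad \bar F=\sum_sG_sF_s=\frac{yf(x)}m .$$

Write $\Delta$ for the change in one step, $\widehat{\mathbb E}$ for the minibatch average, and $\widehat{\mathbb E}_+[Z]=\widehat{\mathbb E}[Z\mathbf 1_{y=1}]$. Differentiation and orthonormality give

$$\Delta\langle w_r^{(s)},p\rangle=\eta\,\widehat{\mathbb E}[ya_sG_sH_s(p)]\,\mathbf 1\{\langle w_r^{(s)},p\rangle\ge0\},\tag{1}$$

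$$\Delta h_s(p)=\beta\,\widehat{\mathbb E}[G_sH_s(p)(ya_s\sigma_s(p)-F_s)],\tag{2}$$

$$\Delta\langle w_{\rm S}^{(s)},p\rangle=\alpha\,\widehat{\mathbb E}[n_pG_s(F_s-\bar F)]\quad\text{after the warm-up}.\tag{3}$$

**Immediate bounds.** Note that $\rho\eta T\le2\Lambda^2/\sqrt d\le1$.

**(P1)** By (1), each $\sigma_s(q)$ with $q\in Q$ moves by at most $\rho\eta T$ in total, so $\sigma_s(q)\le M$. An expert's response to the pattern of the opposite class never increases. Hence $F_s\ge0$ if $ya_s=1$, and $-M\le F_s\le0$ otherwise. All $\sigma_s(p)$ and $|F_s|$ are at most $C_0+\eta T\le2\Lambda\sqrt d$.

**(P2)** By (2), each $h_s(q)$ moves by at most $\beta T\rho\cdot4\Lambda\sqrt d\le8\Lambda^3/d\le d^{-1/2}$ in total. Hence $\sum_{q\in Q}h_s(q)^2\le M^2$.

**(P3)** For $s\in I$, put $\pi_s=\widehat{\mathbb E}[G_sH_s(o)]$. By (1) and (A3),

$$\eta\pi_s/C_0\le\Delta\theta_s\le\eta\pi_s\le1 .$$

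## B Proofs of the Main Lemmas and Theorem

### B.1 Proof of Lemma 1

For large $A$ we have $2M\beta\rho T\le2M/(Ad)\le\gamma/3$.

(i) Suppose that $s$ has so far selected $o$ only on $V_s$, which has frequency at most $\rho$. Then $\theta_s\le M$ by (1), so $|F_s|\le M$. By (2), $h_s(o)$ and each $h_s(q)$ have moved by at most $2M\beta\rho T\le\gamma/3$. By (A2), no $q$ has changed places with $o$. The claim follows by induction.

(ii) Let $s\in I$. By (2) and (P1), $\Delta h_s(q)\le2M\beta\rho$, so $h_s(q)$ rises by at most $\gamma/3$ in total. Also

$$\Delta h_s(o)\ge\beta(\theta_s-M)\,\widehat{\mathbb E}[G_sH_s(o)(1-H_s(o))].\tag{4}$$

This is nonnegative once $\theta_s\ge M$. Before then it is at least $-MC_0(\beta/\eta)\Delta\theta_s$, by (P3). So $h_s(o)$ falls by at most $MC_0(M+1)\beta/\eta\le\gamma/3$ in total.

Every $q$ that starts below $o$ therefore stays below it, and $o$ remains selected on $V_s$. Since $h_s(o)\ge-M$ and $h_s(q)\le M$, its gate is at least $e^{-2M}/v$.

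(iii) If $h_s(o)\ge M+\log v$, both conclusions follow from $h_s(q)\le M$. Suppose instead that $h_s(o)<M+\log v$. By (4), the same inequality held at every earlier step with $\theta_s\ge M$.

At those steps $1-H_s(o)\ge1/C$, because at least $v/2$ other selected tokens have score at least $-M$. So (4) and (P3) give

$$\Delta h_s(o)\ge\frac{\beta}{C\eta}(\theta_s-M)\Delta\theta_s\ge\frac{\beta}{2C\eta}\,\Delta\big[(\theta_s-M-1)_+^2\big].$$

Summing yields $(\theta_s-M-1)_+^2\le C(\eta/\beta)(2M+\log v)$. Thus $\theta_s<b$, provided the constant in $b$ is large enough. ∎

### B.2 Proof of Lemma 2

On positive batches, $F_s\ge0$ for $s\in I$ and $|F_i|\le M$ for outsiders, by (P1) and Lemma 1(i). Define

$$U=\sum_{s\in I}\delta_s,\qquad R=\widehat{\mathbb E}_+\sum_{s\in I}G_sF_s,\qquad \nu=\widehat{\mathbb E}_+\sum_{i\notin I}G_i|F_i|\le M .$$

Let $\omega$ be the minimum of $\sum_{i\notin I}G_i(x)$ over positive batches. After the warm-up, expanding $\bar F$ in (3) gives

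$$\Delta\delta_i\le\alpha\nu\quad(i\notin I),\qquad \Delta\delta_s\le\alpha(R+\nu)\quad(s\in I),\qquad \Delta U\ge\alpha(\omega R-\nu).\tag{5}$$

Equation (3) also shows that $\sum_{s=1}^N\delta_s=0$.

**The total error is small.** We claim that $\sum_t\eta\nu\le K$. It suffices to bound $\sum_t\eta\,\widehat{\mathbb E}[G_iH_i(p)]\sigma_i(p)$ for each outsider $i$, summed over $p\in Q\cup\{o\}$.

- Initially $\sum_q\sigma_i(q)\le C_0\sqrt d$. So the patterns in $Q$ contribute at most $\rho\eta T(C_0\sqrt d+d\rho\eta T)\le K$.
- If $i\in S_1\setminus I$, then $o$ contributes at most $\rho\eta TM\le M$, by Lemma 1(i).
- If $i\in S_2$, each positive neuron coordinate along $o$ falls by $\eta\,\widehat{\mathbb E}[G_iH_i(o)]\le1$ per step. These amounts total at most $C_0+1$ before $\sigma_i(o)$ vanishes. So $o$ contributes at most $C_0(C_0+1)$.

This proves the claim. Next, by (3) and (P1), the contribution of irrelevant tokens to any $g_s(x)$ changes by at most $\alpha n^2\rho\cdot4\Lambda\sqrt d\le8\alpha\Lambda^4/\sqrt d$ per step.

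Let $\mathcal E$ be zero up to time $T_1$, and afterwards let it grow by

$$\Delta\mathcal E=\alpha\big(\nu+16\Lambda^4/\sqrt d\big)\le\alpha(M+1).$$

Its final value satisfies $\mathcal E_T\le K\alpha/\eta\le K\Lambda^{-A}\le1$. It follows that $|g_s(x)-\delta_s|\le M$ on positive batches, and that $\delta_i\le\mathcal E\le1$ for outsiders. Moreover, for $s\in I$, $i\notin I$ and positive $x$,

$$g_s(x)-g_i(x)\ \ge\ g_s^{(0)}(x)-g_i^{(0)}(x)+\delta_s-\mathcal E ,\tag{6}$$

where $g^{(0)}$ denotes the initial scores.

**Low steps make progress.** Suppose that a step starts with

$$U\ge|I|\,\mathcal E .\tag{7}$$

Then $\delta_\ell\ge\mathcal E$. So $\delta_\ell$ is the largest of all the $\delta_s$, and by (6) no outsider has overtaken $\ell$ on any positive batch. On $E_\ell$, at most $(k-|I|)+(|I|-1)$ experts rank above $\ell$. Thus $\ell$ is selected there, with $G_\ell\ge e^{-2M}/N$. Lemma 1(ii) and (P3) give

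$$\pi_\ell\ge1/K,\qquad \Delta\theta_\ell\ge\eta/K.\tag{8}$$

During the warm-up, (7) holds and every member of $I$ is a leader. After the warm-up, therefore, every $s\in I$ has $\theta_s\ge\Lambda^A/K$. Whenever (7) holds after the warm-up, we thus have $R\ge\pi_\ell\theta_\ell\ge\Lambda^A/K$.

Now suppose that the step is also low. The outsiders' values $\delta_i$ sum to $-U\ge-C_0D$, so one of them is at least $-C_0D$. On any positive batch, the highest-ranked outsider thus has score at least $-C_0D-M$. **It is selected because $|I|<k$.** All scores are at most $D+M$, so $\omega\ge1/K$. For large $A$, (5) now gives

$$\Delta U\ge\alpha R/K\ge|I|\,\Delta\mathcal E,\qquad \max_{s\in I}\Delta\delta_s\le2\alpha R\le K\Delta U.\tag{9}$$

**Inequality (7) always holds.** As long as all steps since the warm-up have been low, (9) preserves both (7) and $\delta_\ell\le KU$. If $\delta_\ell$ ever exceeds $D\ge1$, then $U\ge1/K$ at the first such time. From then on, (5) gives $U\ge1/K-\mathcal E_T\ge|I|\mathcal E_T$ for large $A$. In particular $\delta_\ell\ge0$ throughout, which completes (i).

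**Counting.** At the $j$-th low step led by a given expert, (8) gives $\theta_\ell\ge j\eta/K$. So $\Delta U\ge j\alpha\eta/K$ by (9). All decreases of $U$ total at most $1$, and $U\le C_0D$ at the start of any low step. If this expert leads $J$ low steps, then

$$J(J-1)\,\alpha\eta/K\le C_0D+1 .$$

Hence $J\le K/\sqrt{\alpha\eta}$. Summing over $I$ proves (ii). ∎

### B.3 Proof of Theorem 1

Put $L=2M+1$. By Lemma 2(i), any $s\in I$ with $\delta_s>L$ outranks all outsiders on every positive batch, and is therefore selected.

Let $\psi(h)=e^h/(e^h+v-1)$, which is increasing and $1$-Lipschitz. For $s\in I$ define

$$r_s=\psi(h_s(o))\,\theta_s,\qquad \phi_s=(r_s-b-1)_+ ,$$

and set $\phi_i=0$ for outsiders. Our potential is

$$\Phi=\sum_{s\in I}\phi_s(\delta_s-L).$$

**It suffices to show that $\Phi>0$ at time $T$.** In that case some $s\in I$ has both $\theta_s>b$ and $\delta_s>L$. On every positive batch, $G_s$ is positive and at least as large as each outsider's gate. Lemma 1(iii) and $b\ge\sqrt d$ then give

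$$\bar F\ge G_s\,(b/2-NM)>0 .$$

**Increments.** By (2) and (P1), $|\Delta h_s(o)|\le2\Lambda\sqrt d\,\beta\pi_s$. Hence

$$|\Delta r_s|\le\Delta\theta_s+\theta_s|\Delta h_s(o)|\le5\Lambda^2\eta\pi_s.\tag{10}$$

By (4), $r_s$ is nondecreasing once $\theta_s\ge M$, so $\Delta\phi_s\ge0$ always. If $\theta_s\ge2b+2$, then $\psi(h_s(o))\ge1/2$ by Lemma 1(iii), and so $\Delta\phi_s\ge\Delta\theta_s/2$.

At the end of the warm-up, $\phi_s\le\eta T_1$ and thus $\Phi\ge-C\eta T$. For each later step, with primes denoting values after the step,

$$\Delta\Phi=\sum_{s\in I}\phi_s'\,\Delta\delta_s+\sum_{s\in I}(\delta_s-L)\,\Delta\phi_s.\tag{11}$$

**The first sum is at least $-\eta$.** Fix a positive batch. Put $u_s=r_s'$ if $s\in I$ and its token router selects $o$, and put $u_s=0$ otherwise. If $\phi_s'>0$, then $\theta_s\ge b$, so $s$ does select $o$. Thus $\phi_s'=(u_s-b-1)_+$ for every expert.

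Let $\xi=\max_s|F_s-u_s|$. For any two experts, the difference $z=\phi_s'-\phi_i'$ satisfies $z(u_s-u_i)\ge z^2$. Therefore $z(F_s-F_i)\ge z^2-2|z|\xi\ge-\xi^2$. Symmetrizing (3) gives

$$\sum_s\phi_s'\Delta\delta_s=\frac\alpha2\,\widehat{\mathbb E}_+\sum_{s,i}G_sG_i(\phi_s'-\phi_i')(F_s-F_i)\ge-\alpha\,\widehat{\mathbb E}_+[\xi^2].$$

To bound $\xi$, let $\zeta$ be the largest $|h_s(q)|$ over $s\in I$ and irrelevant tokens $q$ of the batch. When $s\in I$ selects $o$, its gate $H_s(o)$ lies between $\psi(h_s(o)-\zeta)$ and $\psi(h_s(o)+\zeta)$. With (P1) and (10), this gives

$$\xi\le M+5\Lambda^2+2\Lambda\sqrt d\,\zeta .$$

By (P2), $\widehat{\mathbb E}_+[\zeta^2]\le\rho\sum_{s\in I}\sum_qh_s(q)^2\le K/d$. So $\widehat{\mathbb E}_+[\xi^2]\le K$, and the first sum is at least $-K\alpha\ge-\eta$.

**The second sum loses little.** By Lemma 2(i), $\pi_s\le e^{2M+\delta_s-\delta_\ell}$. Using (10) and $e^{\delta_s}(L-\delta_s)\le e^L$, each term of the second sum is at least

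$$-C\Lambda^2\eta\,e^{-\delta_\ell}.$$

This is at least $-C\eta$ in a high step, and at least $-C\Lambda^2\eta$ in a low step. For large $A$, Lemma 2(ii) allows at most $T_2/\Lambda^2$ low steps. So the negative terms total at least $-C\eta T$.

**The leader's term gains more.** Take $C_1>L$. In a high step, the leader is selected on every positive batch. Since $e^{\delta_\ell}\ge N$, its gate satisfies

$$G_\ell\ge\frac{e^{\delta_\ell-M}}{C_0e^{\delta_\ell+M}+Ne^{1+M}}\ge\frac1C .$$

The event $V_\ell$ has frequency at least $1/(2C_0)$, so Lemma 1(ii) and (P3) give $\Delta\theta_\ell\ge\eta/(Cv)$. As $|I|\le C_0$, at most $Cvb/\eta\le T_3/2$ high steps can start with $\theta_\ell<2b+2$.

Hence at least $(T_2+T_3)/2\ge T/4$ steps are high and start with $\theta_\ell\ge2b+2$. In each of them, Lemma 1(iii) gives $\Delta\phi_\ell\ge\Delta\theta_\ell/2\ge\eta/C$. The leader's term in the second sum is then at least $(C_1-L)\eta/C$.

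Summing (11), we find that at time $T$

$$\Phi\ge\eta T\Big(\frac{C_1-L}{C}-C\Big),$$

where $C$ does not depend on $C_1$. Choose $C_1$ to make this positive, and then choose $A$. All positive batches are classified correctly. Exchanging the two classes proves the same for negative batches.

Finally, each example uses $kv$ expert–token evaluations, against $Nv$ under expert-choice routing alone. ∎

## C Obstructions to the Original Statement

**Proof of Proposition 1.** Let $|Q|=d-2$, and split $Q$ into equal halves $Q_1$ and $Q_2$. Draw the label uniformly. Independently, draw the $n-1$ irrelevant tokens i.i.d. and uniformly from $Q$. Let $S_1=\{1,\dots,k\}$ and $S_2=\{k+1,\dots,2k\}$. For $s\in S_c$, initialize

$$w_{\rm S}^{(s)}=\frac1d\sum_{q\in Q_c}q,\qquad w_{\rm P}^{(s)}=\frac{o_1+o_2}{d},\qquad w_r^{(s)}=o_1+o_2 .$$

For large $d$, these weights meet the bounds $\|w_{\rm S}^{(s)}\|\le(\log k)/(2n)$ and $\|w_{\rm P}^{(s)}\|\le\frac12\log v$ of [BAR]. Every token router ranks the class pattern first, with separation $1/d$, so it always gives that pattern a gate of at least $1/v$. Every neuron is active on both class patterns.

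Since $n-1$ is odd, one half $Q_c$ supplies a strict majority of the irrelevant tokens. The batch-level router then selects exactly $S_c$, with all gates equal to $1/k$. Each expert is thus selected with probability $k/N$, independently of the label. This verifies the assumptions of [BAR]. It also verifies (A1)–(A4), with $C_0=k$ and $I_c=S_c$.

Suppose that, at some step, the batch-level router still has its initial value and the experts within each $S_c$ are identical. On every example, all selected experts then have $F_s=\bar F$, so the update (3) vanishes. By (1) and (2), the experts within each $S_c$ receive identical updates. By induction, the batch-level router never moves.

Consequently $f(x)\ge0$ whenever $Q_1$ has the majority, and $f(x)\le0$ otherwise. The majority is independent of $y$, so $\mathbb P(yf(x)\le0)\ge1/2$ at every step. ∎

**The training time must depend on $\eta_{\rm P}$.** Let $n>v$ and $\beta\le\eta$. Suppose that one pattern $q$ initially has $\langle w_r^{(s)},q\rangle<0$ and $h_s(q)-h_s(o_1)\ge1/10$ for all $r$ and $s$. By (1), $\sigma_s(q)=0$ forever. So $f$ vanishes on the batch $(o_1,q,\dots,q)$ until one of these score gaps closes.

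By (2), each gap changes by at most $4\beta(C_0+\eta T)$ per step. Classifying this batch therefore requires $T=\Omega(1/\sqrt{\beta\eta})$. An upper bound on $\eta_{\rm P}$ alone, as in the original condition, cannot suffice.
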